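\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A short proof that maximizing the expected maximum\\ of two Gaussian sums is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergman, Cardonha, Imbrogno, and Lozano proved that it is NP-hard to choose two subsets of the
components of a Gaussian vector so as to maximize the expectation of the larger sum, even when
every pair of subsets is allowed. We obtain their theorem from the inequality
$\max\{a,b\}\le a^++b^+$, applied to a random flow on a graph. The proof uses no formula for the
expected maximum, no covariance between the two sums, and no argument that optimal subsets form a
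partition. The only result it cites is the NP-completeness of unweighted maximum cut.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that two regions are joined by a pipe carrying a standard normal flow. What one region
gains the other loses, so the larger gain has expectation $\sqrt{2/\pi}$. With $k$ independent
pipes this becomes $\sqrt{2k/\pi}$, and pipes inside a region make no difference. Dividing a
network into two regions so as to maximize the expected larger gain therefore amounts to finding a
maximum cut. This paper observes that regions which overlap, or which leave part of the network
uncovered, can do no better. That observation proves the hardness theorem of
\citet[Theorem~1]{bergman}.

Those authors study the expected maximum of two Gaussian sums as a model for daily fantasy sports
and two-machine scheduling. Hardness is also known for related objectives, such as expected order
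statistics of a fixed number of selected variables \citep{mehta} and the winning probability of a
portfolio of fantasy entries \citep{hunter}. These results involve a cardinality constraint. For
the unconstrained Gaussian problem, the only earlier proof we know is that of \citet{bergman}. It
starts from the closed form of \citet{clark}, expands the variance of the difference of the two
sums, and encodes a signed minimum cut problem as a small perturbation of the identity matrix. A
first claim bounds the perturbation to show that optimal subsets form a partition. A second claim
uses a case analysis to turn the objective on partitions into a cut weight.

We keep their choice of a cut problem and of one zero-mean variable per vertex. Our other
ingredients are classical. Encoding cuts by the graph Laplacian is standard \citep{delorme}. It is
a familiar way to see that maximizing a positive semidefinite quadratic form over sign vectors is
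hard (see the introduction of \citealp{briet}, and \citealp{bodlaender} for an early hardness
result on such forms). Bounding a maximum by a sum of positive parts is a device found in
\citet{lai}. One could shorten the original proof with the Laplacian alone, by rewriting the
objective through a quadratic form on $\{-1,0,1\}^n$ and then removing zero coordinates by
convexity. The bound by positive parts makes both of these steps unnecessary, because it treats
each subset separately.

The paper contributes:
\begin{itemize}
\item a proof of the theorem, in the strong sense, that consists of one construction and one
chain of inequalities; and
\item brief deductions of hardness for unit variances with nonsingular covariance, and of
hardness of approximation.
\end{itemize}

Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:complexity} contains the whole
proof. Section~\ref{sec:extensions} gives the consequences and treats minimization.
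Section~\ref{sec:conclusion} offers closing remarks.

\section{Problem Description}
\label{sec:problem}

An instance consists of a rational vector $\mu$, a rational positive semidefinite $n\times n$
matrix $\Sigma$, and a set $\Omega\subseteq\{0,1\}^{2\times n}$ described by linear constraints.
With $(Y_1,\dots,Y_n)\sim\N(\mu,\Sigma)$ and $Z_i(x)=\sum_{j=1}^n Y_jx_{i,j}$ for $i=1,2$, the
problem is
\begin{equation}
\tag{P}\label{P}
\max_{x\in\Omega}\ \E\left[\max\{Z_1(x),Z_2(x)\}\right].
\end{equation}
We identify the two rows of $x$ with subsets $S,T$ of $V=\{1,\dots,n\}$ and put
$Y(S)=\sum_{j\in S}Y_j$. The objective is then
\[
f(S,T)=\E\left[\max\{Y(S),Y(T)\}\right].
\]
In the unconstrained case $\Omega=\{0,1\}^{2\times n}$, the sets $S$ and $T$ are arbitrary.

\section{Computational Complexity}
\label{sec:complexity}

\begin{theorem}[\citealp{bergman}]\label{thm:hard}
The restriction of \eqref{P} to $\Omega=\{0,1\}^{2\times n}$ is NP-hard.
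\end{theorem}

Two elementary facts about the positive part $a^+=\max\{a,0\}$ will be needed. For real $a,b$,
\begin{equation}\label{eq:max}
\max\{a,b\}\le a^++b^+,\qquad\text{with equality if } b=-a.
\end{equation}
For $W\sim\N(0,s)$ with variance $s\ge0$,
\begin{equation}\label{eq:pos}
\E[W^+]=\sqrt{\frac{s}{2\pi}}\int_0^\infty te^{-t^2/2}\,dt=\sqrt{\frac{s}{2\pi}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a simple graph $G=(V,E)$, let $c(S)$ count the edges with exactly one end in $S$, and let
$c^*=\max_{S\subseteq V}c(S)$. Deciding whether $c^*\ge K$, for a given graph and integer $K$, is
NP-complete \citep{garey}.

Orient the edges arbitrarily, send an independent flow $\xi_e\sim\N(0,1)$ along each edge $e$, and
let $Y_j$ be the net inflow at vertex $j$:
\[
Y_j=\sum_{e\text{ entering }j}\xi_e\ -\sum_{e\text{ leaving }j}\xi_e .
\]
This Gaussian vector has mean zero. Its covariance matrix is the Laplacian of $G$, with the degrees
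on the diagonal, $-1$ for adjacent pairs, and $0$ elsewhere. The instance can thus be written down
in polynomial time.

In the sum $Y(S)$, the flow on each edge inside $S$ cancels, and each edge $e$ with exactly one end
in $S$ contributes $\pm\xi_e$. Hence $Y(S)\sim\N(0,c(S))$, and $Y(V)=0$. By \eqref{eq:max} and
\eqref{eq:pos}, all $S,T\subseteq V$ satisfy
\begin{equation}\label{eq:chain}
f(S,T)\ \le\ \E[Y(S)^+]+\E[Y(T)^+]\ =\ \sqrt{\frac{c(S)}{2\pi}}+\sqrt{\frac{c(T)}{2\pi}}
\ \le\ \sqrt{\frac{2c^*}{\pi}}.
\end{equation}
If $c(S)=c^*$ and $T=V\setminus S$, then $Y(T)=-Y(S)$ and $c(T)=c^*$, so both inequalities are
equalities. The optimal value is therefore $\sqrt{2c^*/\pi}$, and by \eqref{eq:chain} every
optimal pair has $c(S)=c(T)=c^*$. Solving \eqref{P} thus yields a maximum cut of $G$.
\end{proof}

The entries of $\Sigma$ are integers of absolute value less than $n$, so the hardness holds in the
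strong sense. It also holds for the decision version with a rational threshold. Indeed, for
$1\le K\le|E|$, the interval from $\sqrt{2(K-1)/\pi}$ to $\sqrt{2K/\pi}$ has length at least
$1/\sqrt{2\pi K}$. Computing its midpoint to $O(\log n)$ binary digits gives a rational $r$ in its
interior, and the optimal value is at least $r$ exactly when $c^*\ge K$.

\section{Extensions}
\label{sec:extensions}

\subsection{Unit Variances and Nonsingular Covariance}

The model of \citet{bergman} allows any positive semidefinite covariance matrix, but the instances
in their proof happen to be nonsingular with unit variances. Adding independent noise gives our
instances these properties as well.

\begin{proposition}
Theorem~\ref{thm:hard} remains true when $\mu=0$ and $\Sigma$ is positive definite with unit
diagonal.
\end{proposition}

\begin{proof}
Let $Y$ be as above and let $d_j$ be the degree of vertex $j$. Put $Y'_j=(Y_j+\eta_j)/\sqrt n$,
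where the $\eta_j\sim\N(0,n-d_j)$ are independent of each other and of $Y$. The covariance matrix
of $Y'$ is $I-A/n$, where $A$ is the adjacency matrix of $G$. It is positive definite because
every $n-d_j$ is positive.

The identity $\max\{a,b\}=b+(a-b)^+$ and \eqref{eq:pos} give
$f(S,T)=\sqrt{\operatorname{Var}(Y(S)-Y(T))/(2\pi)}$, and likewise for the objective $f'$ defined
by $Y'$. By independence,
\[
n\,f'(S,T)^2=f(S,T)^2+\frac1{2\pi}\sum_{j\in S\triangle T}(n-d_j).
\]
The two sides of a maximum cut maximize both terms on the right simultaneously. Since $f,f'\ge0$,
every maximizer of $f'$ then maximizes $f$, and so yields a maximum cut.
\end{proof}

\subsection{Hardness of Approximation}

\citet{hastad} proved that, for each fixed $\alpha\in(16/17,1]$, it is NP-hard to find a cut of at
least $\alpha$ times the maximum weight in a graph with nonnegative rational edge weights.

\begin{corollary}
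For each fixed $\rho\in(\sqrt{16/17},1]$, it is NP-hard to find a solution of unconstrained
\eqref{P} whose value is at least $\rho$ times the optimum.
\end{corollary}

\begin{proof}
Let the variance of $\xi_e$ be the weight of $e$. The proof of Theorem~\ref{thm:hard} goes through
with $c(S)$ denoting the weight of the cut. If $f(S,T)\ge\rho\sqrt{2c^*/\pi}$, then
\eqref{eq:chain} gives $\max\{c(S),c(T)\}\ge\rho^2c^*$.
\end{proof}

We make no claim that this constant is the best possible.

\subsection{Minimization}

\citet{bergman} also allow $\min$ in place of the outer $\max$ in \eqref{P}, although their
hardness proof concerns maximization. Unless $\mathrm{P}=\mathrm{NP}$, the theorem cannot extend
to unconstrained minimization.

\begin{proposition}
For all $\mu$ and $\Sigma$, the unconstrained minimum of $f$ is attained at
$S=T=\{j:\mu_j<0\}$.
\end{proposition}

\begin{proof}
Every pair satisfies $f(S,T)\ge\E[Y(S)]\ge\sum_j\min\{\mu_j,0\}$, and the stated pair gives
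equality.
\end{proof}

Under the constraints $x_{1,j}+x_{2,j}=1$, minimization is NP-hard for a classical reason: the
case $\Sigma=0$ contains the problem of splitting a list of integers into two parts of equal sum
\citep{karp}.

\section{Conclusion}
\label{sec:conclusion}

When the component variables are the net inflows of a Gaussian flow, each selected set can
contribute no more to the expected maximum than the size of its own cut permits. The two sides of a
maximum cut attain this bound together, so the unconstrained problem contains maximum cut. The upper bound in
\eqref{eq:chain} extends to three or more sets, but it is then no longer tight on any graph with
an edge, since three nondegenerate zero-mean normal variables cannot be positive on disjoint
events. It would be interesting to know what the optimal value measures about the graph in that
case.

\end{document}
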